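\documentclass{article}

\usepackage{cite}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\var}{\textup{var}}
\newcommand{\card}[1]{\vert #1 \vert}
\newcommand{\OBDD}{\textsf{OBDD}}
\newcommand{\NNF}{\textsf{NNF}}
\newcommand{\DNNF}{\textsf{DNNF}}
\newcommand{\CNF}{\textsf{CNF}}
\newcommand{\AND}{\textsf{AND}}
\newcommand{\OR}{\textsf{OR}}

\begin{document}

\title{A Short Proof of the DNNF Lower Bound for Pseudo-Boolean Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pseudo-Boolean (PB) constraints are often translated to SAT by way of circuits
in decomposable negation normal form ({\DNNF}). De Colnet showed that some
PB-constraints on $n^2$ variables only have {\DNNF}s of size $2^{\Omega(n)}$.
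We give a proof of this theorem, for the same constraints, that takes about a
page and starts from the definitions. It needs no rectangle covers and records
a single number for each gate, the least weight of an assignment that the gate
accepts. With random weights, the same method shows that there exist
(non-explicit) PB-constraints on $N$ variables that require {\DNNF}s of size
$2^{\Omega(N)}$.
\end{abstract}

\section{Introduction}

A pseudo-Boolean constraint (PB-constraint) is a linear inequality with integer
coefficients over $0/1$ variables. To pass one to a SAT solver, it is common to
compile it into an ordered binary decision diagram ({\OBDD}), or more generally
into a circuit in decomposable negation normal form
({\DNNF})~\cite{Darwiche01}, and then to write clauses for every node. The cost
of this approach is governed by the size of the compiled form.

That size can be large. Some PB-constraints on $N$ variables need {\OBDD}s of
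size $2^{\Omega(\sqrt N)}$ under every variable
order~\cite{HosakaTKY97,AbioNORM12}, and de Colnet~\cite{deColnet20} extended
this bound to {\DNNF}s. The purpose of this paper is to give a simpler proof of
de Colnet's theorem, which we obtain in the following explicit form.

\begin{theorem}\label{theorem:main}
For $n \geq 3$, every {\DNNF} encoding the PB-constraint on $n^2$ variables
\begin{equation}\label{equation:constraint}
\sum_{1 \leq i,j \leq n} \left(2^{i-1} + 2^{n+j-1}\right) x_{i,j}
\;\geq\; 2^{2n}-1
\end{equation}
has size at least $\binom{n}{\lceil n/3 \rceil} \geq 2^{n/3}$.
\end{theorem}

The constraints are those of~\cite{deColnet20}. The proof given there, the only
earlier one we know of, has four stages. It turns the {\DNNF} into a balanced
rectangle cover by a theorem of Bova et al.~\cite{BovaCMS16}. It turns this
cover into a cover of the assignments that meet the threshold exactly. Using an
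induction on the bits of a sum to rule out carries, it turns the second cover
into a cover of the perfect matchings of $K_{n,n}$. Finally it analyses the
rectangles of the third cover.

Here no cover is built. We attach to each gate the least weight of an
assignment it accepts. Walking down the circuit shows that every perfect
matching has a part, between one third and two thirds of it, whose weight is
one of these numbers. The binary digits of the number list the vertices of the
part, so one number can serve only few matchings. As only parts of a single
matching are ever written in binary, there are no carries to rule out.

The ingredients are classical. That optimal solutions decompose along a circuit
underlies the lower envelopes of Jerrum and Snir~\cite{JerrumS82} and
Darwiche's minimisation of {\DNNF}s~\cite{Darwiche01}. With cardinality in the
role of weight, this was used for lower bounds on multilinear circuits by
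Jukna~\cite{Jukna15,Jukna22}, and on {\DNNF}s by Meng et al.~\cite{Meng26}. The
walk to a part of intermediate size and the final count of permutations come
from the standard lower bound on monotone arithmetic circuits for the
permanent; see~\cite{Valiant80,JerrumS82} and the exposition
in~\cite{Jukna15}. The number attached to a gate is the counterpart of an
observation in the proof of~\cite[Lemma~1]{deColnet20}, namely that a rectangle
splits the threshold in only one way. What we add is that this number alone
suffices for the count.

The argument about circuits works for any positive weights, and choosing them
at random gives a larger exponent.

\begin{theorem}\label{theorem:random}
For every $N \geq 800$ there exists a PB-constraint on $N$ variables, with
positive weights of $O(N)$ bits, whose {\DNNF}s all have size at least
$2^k/(12k)$, where $k = \lfloor N/800 \rfloor$.
\end{theorem}

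These constraints are not explicit. The bound is optimal up to the constant in
the exponent, since a decision tree gives a {\DNNF} of size $O(2^N)$ for any
function. For comparison, a bound $2^{\Omega(N^{1-\varepsilon})}$ is known for
{\OBDD}s of PB-constraints~\cite{TakenagaNY97}. Linear exponents are known for
{\DNNF}s of {\CNF} formulas~\cite{BovaCMS14} and for extended formulations of
knapsack polytopes~\cite{Formulations26}. Theorem~\ref{theorem:random} is
proved in the last section and plays no part in the proof of
Theorem~\ref{theorem:main}.

\section{Preliminaries}

\paragraph{Conventions of notation.} We write $[n]$ for $\{1,\dots,n\}$. An
assignment to a finite set $X$ of Boolean variables is identified with the set
$S \subseteq X$ of the variables it sets to $1$. The \emph{models} of a Boolean
function are the assignments on which it takes the value $1$.

\paragraph{Pseudo-Boolean constraints.} Throughout, each variable $x \in X$ has
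a positive integer \emph{weight} $w(x)$, and $w(S) = \sum_{x \in S} w(x)$. The
PB-constraint with \emph{threshold} $\theta$ is the Boolean function whose
models are the sets $S$ with $w(S) \geq \theta$.

\paragraph{Decomposable {\NNF}.} An {\NNF} over $X$ is a circuit with one
output, built from {\AND} and {\OR} gates of fanin $2$, whose inputs are
literals $x$ or $\neg x$. Its \emph{size} is its number of gates. A \emph{node}
is a gate or an input. We regard each node $g$ as a Boolean function over $X$,
and the circuit \emph{encodes} the function at its output. Let $\var(g)$ be the
set of variables occurring in the subcircuit rooted at $g$. Whether $S$ is a
model of $g$ depends only on $S \cap \var(g)$. The circuit is a {\DNNF} if
$\var(g_1) \cap \var(g_2) = \emptyset$ at every gate $g_1 \wedge g_2$.

\section{Restriction to Lightest Models}

This section contains all that we need to know about circuits.

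\begin{definition}
For a satisfiable node $g$, let $\mu(g)$ be the least weight of a model of $g$.
The models of $g$ of weight $\mu(g)$ are its \emph{lightest models}.
\end{definition}

\noindent The lightest model of a literal has at most one element. If a circuit
encodes a PB-constraint with threshold $\theta$, then every set of weight
exactly $\theta$ is a lightest model of its output.

\begin{lemma}\label{lemma:descent}
Let $D$ be a {\DNNF} encoding a PB-constraint with positive weights and
threshold $\theta$. Let $S$ be a set of $m \geq 3$ variables with
$w(S) = \theta$. Then there are a gate $g$ of $D$ and a set $T \subseteq S$
such that
\[
w(T) = \mu(g) \qquad\text{and}\qquad m/3 < \card{T} \leq 2m/3 .
\]
\end{lemma}

\begin{proof}
We claim that if $T$ is a lightest model of a gate $g$, then a child of $g$ has
a lightest model $T' \subseteq T$ with $\card{T'} \geq \card{T}/2$.
\begin{itemize}
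\item Let $g = g_1 \vee g_2$. Then $T$ is a model of some $g_i$. It is a
lightest one, because all models of $g_i$ are models of $g$. Take $T' = T$.
\item Let $g = g_1 \wedge g_2$. The sets $T_i = T \cap \var(g_i)$ are disjoint
and $T_i$ is a model of $g_i$. Their union is a model of $g$ contained in $T$,
so it equals $T$ since weights are positive. If $g_1$ had a model $R$ lighter
than $T_1$, then $(R \cap \var(g_1)) \cup T_2$ would be a model of $g$ lighter
than $T$. So $T_1$ is a lightest model of $g_1$, and likewise $T_2$ of $g_2$.
Take for $T'$ the larger of the two.
\end{itemize}
Start at the output with $T = S$, and use the claim to move to a child for as
long as $\card{T} > 2m/3$. Each move at most halves $\card{T}$, so
$\card{T} > m/3 \geq 1$ throughout, and every node reached is therefore a gate.
Since $D$ is acyclic the walk stops, and its last gate and set are as required.
\end{proof}

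\section{Proof of Theorem~\ref{theorem:main}}

We apply Lemma~\ref{lemma:descent} to the perfect matchings of $K_{n,n}$,
written as permutations.

\begin{proof}[Proof of Theorem~\ref{theorem:main}]
Let $D$ be a {\DNNF} encoding~(\ref{equation:constraint}). For a permutation
$\pi$ of $[n]$ and $I \subseteq [n]$, the set $\{x_{i,\pi(i)} \mid i \in I\}$
has weight
\begin{equation}\label{equation:digits}
\sum_{i \in I} 2^{i-1} + \sum_{j \in \pi(I)} 2^{n+j-1} .
\end{equation}
For $I = [n]$ this is the threshold $2^{2n}-1$. So Lemma~\ref{lemma:descent}
gives, for each $\pi$, a gate $g$ and a set $I$ with
$n/3 < \card{I} \leq 2n/3$ such that $\mu(g)$ equals~(\ref{equation:digits}).
Assign $\pi$ to one such gate.

The powers of $2$ in~(\ref{equation:digits}) are distinct, so $\mu(g)$
determines both $I$ and $\pi(I)$. Hence the permutations assigned to $g$ all
map the same set $I$ onto the same image. With $k = \card{I}$, their number is
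at most
\[
k!\,(n-k)! \;=\; n!\Big/\binom{n}{k}
\;\leq\; n!\Big/\binom{n}{\lceil n/3 \rceil},
\]
because $k$ and $n-k$ are both at least $\lceil n/3 \rceil$. All $n!$
permutations are assigned, so $D$ has at least $\binom{n}{\lceil n/3 \rceil}$
gates. This is at least $2^{n/3}$, since $\binom{n}{a} \geq (n/a)^a$ and
$\lceil n/3 \rceil \leq n/2$.
\end{proof}

\begin{example}
Let $n = 4$ and suppose that $\mu(g) = 197$, which is $1100\,0101$ in binary.
The low four bits give $I = \{1,3\}$ and the high four give
$\pi(I) = \{3,4\}$. At most $4$ of the $24$ permutations are assigned to $g$.
\end{example}

\begin{remark}
It matters that Lemma~\ref{lemma:descent} balances the elements of $S$ and not
the variables of the circuit. A balanced partition of the $n^2$ variables can
leave a whole matching on one side, a case that the proof of Lemma~4 in the
arXiv version of~\cite{deColnet20} overlooks when it derives
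$k^2 \leq 2n^2/3$. The proof above has no such step.
\end{remark}

\section{Proof of Theorem~\ref{theorem:random}}

We now choose weights for which $\mu(g)$ determines the whole model assigned
to~$g$. They come from a union bound of the Gilbert--Varshamov type.

\begin{proof}[Proof of Theorem~\ref{theorem:random}]
Let $\card{X} = N$, let $B$ be the number of subsets of $X$ with at most $2k$
elements, and let $M = 2 \cdot 8^k B$, a number of $O(N)$ bits. Draw the
weights independently and uniformly from $[M]$. Call a set $S$ of $3k$
variables \emph{good} if $w(T) \neq w(R)$ whenever $T \subseteq S$,
$R \subseteq X$, $\card{R} \leq 2k$ and $R \neq T$.

Two distinct sets have equal weight with probability at most $1/M$, as one sees
by fixing all weights except one in their symmetric difference. For a given $S$
there are at most $8^k B$ pairs $(T,R)$, so $S$ is good with probability at
least $1/2$. Fix weights for which at least half of the $\binom{N}{3k}$ sets
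are good. Their weights lie in $[3kM]$, so at least $\binom{N}{3k}/(6kM)$ good
sets share one weight $\theta$. Let $D$ be a {\DNNF} encoding the PB-constraint
with this threshold.

Assign each good set $S$ of weight $\theta$ to a gate $g$ given by
Lemma~\ref{lemma:descent}. Then $S$ is the union of two sets of at most $2k$
elements, of weights $\mu(g)$ and $\theta - \mu(g)$. As $S$ is good, these are
the only sets of at most $2k$ elements with those weights. So $g$ determines
$S$. By the standard estimates $\binom{N}{3k} \geq (N/(3k))^{3k}$ and
$B \leq (eN/(2k))^{2k}$, the number of gates of $D$ is at least
\[
\frac{\binom{N}{3k}}{12k \cdot 8^k B}
\;\geq\; \frac{1}{12k}\left(\frac{N}{54e^2k}\right)^{k}
\;\geq\; \frac{2^k}{12k},
\]
where the last step uses $54e^2 < 400$ and $N \geq 800k$.
\end{proof}

\end{document}
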